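# How Far Can the Coupling Reduce the Time Score of a Dequantified Bridge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based density ratio estimation integrates the time score of a bridge between two distributions. Chen et al. (2025) propose entropic optimal transport as the endpoint coupling that minimizes the variance of this score. We study the minimum of the time-integrated variance over *all* couplings, for the linear interpolant with fixed bridge noise $\gamma>0$ and dequantization $\varepsilon>0$.

For distinct laws with $d$ i.i.d. bounded coordinates, the Schrödinger bridge always costs $\Omega(d)$. If the coordinate laws first differ in their $k$-th moment, we prove that every coupling costs $\Omega(d^{1/k})$. This bound is sharp for $k=1$, where we find the exact leading constant, and for $k=2$. For each $k\ge3$ it is attained by a family of nearby laws when $\gamma^2<4\varepsilon$. When $\gamma^2>4\varepsilon$, matching more moments cannot drive the exponent to zero. For dependent coordinates with equal means, we obtain $O(\sqrt d)$ for well-conditioned Gaussians and $O(d^{2/3})$ for strongly log-concave data. Our couplings are mixtures over a hidden parameter shared by all coordinates.

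## 1. Introduction

Density ratio estimation (DRE) becomes hard when the two distributions barely overlap. Telescoping methods (Rhodes et al., 2020) and their continuous limit (Choi et al., 2022) connect them by a path $(q_t)$ and learn the *time score* $\partial_t\log q_t$. A standard measure of the difficulty of a path is the *path variance*, the integral over $t$ of the variance of this score.

The D³RE framework of Chen et al. (2025) builds the path from Gaussian dequantization, a Brownian bridge and a coupling of the endpoints. Their Corollary 3.8 gives a bound on the variance that is linear in the dimension. Their Theorem 3.7 states that the entropic optimal transport coupling, which yields the dequantified Schrödinger bridge interpolant (**DSBI**), has smaller variance than any other coupling.

The proof of that theorem computes the variance of the score *conditioned on both endpoints*. The marginal time score is a conditional expectation of that score, so the computation gives only an upper bound. This leaves open how small a coupling can make the true variance.

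We show that DSBI can miss the optimum by a power of the dimension, and that the moments of the data limit the possible gain. Table 1 summarizes the results.

**Table 1.** Path variance as $d\to\infty$. The first four rows concern i.i.d. bounded coordinates whose laws first differ in moment $k$.

| Data | DSBI | Best coupling |
|---|---|---|
| $k=1$ | $\Omega(d)$ | $(c_\star+o(1))d$, with $c_\star$ explicit |
| $k=2$ | $\Omega(d)$ | $\Theta(\sqrt d)$ |
| $k\ge3$ | $\Omega(d)$ | $\Omega(d^{1/k})$ and $O(\sqrt d)$ |
| $k\ge3$, small interior perturbation, $\gamma^2<4\varepsilon$ | $\Omega(d)$ | $\Theta(d^{1/k})$ |
| Gaussian mutual information benchmark | $\Omega(d)$ | $\Theta(\sqrt d)$ |

Our contributions are:

- **A lower bound for every coupling**, in terms of any polynomial statistic that separates the endpoints (Theorem 2).
- **Couplings that match it** for i.i.d. bounded coordinates. They do so for all pairs with $k\le2$ (Theorems 5 and 6), and for a family of pairs at every $k$ when $\gamma^2<4\varepsilon$ (Theorem 7). These examples disprove the optimality claim for DSBI.
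- **Sublinear bounds for dependent coordinates**, for well-conditioned Gaussian or strongly log-concave data with equal means (Theorem 8).

## 2. Background

Write $\phi_\tau$ for the density of $\mathcal N(0,\tau\,\mathrm{Id})$. Put $b=t(1-t)$ and $\|e\|_q^2=\int e^2/q$.

### 2.1 Dequantified Bridges

Fix $\varepsilon,\gamma>0$. Data laws $q_0,q_1$ on $\mathbb R^d$ are dequantified to $q_i'=q_i*\phi_\varepsilon$. Given a coupling $\pi$ of $q_0'$ and $q_1'$, draw $(X_0,X_1)\sim\pi$ and set

$$X_t=(1-t)X_0+tX_1+\gamma\sqrt b\,Z, \tag{1}$$

where $Z$ is an independent standard Gaussian. DSBI takes $\pi$ to minimize $\int|x_0-x_1|^2d\pi-2\gamma^2\mathcal H(\pi)$, where $\mathcal H$ is the entropy. This is the form in Algorithm 2 and Proposition 3.6 of Chen et al. (2025). Their displayed definition adds the dequantization noise a second time, which leaves the gap between $d$ and $\sqrt d$ unchanged (see Appendix A.6).

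### 2.2 Path Variance

From now on $q_t$ denotes the density of $X_t$ in (1). Define

$$\mathcal I_\pi(t)=\mathrm{Var}_{q_t}(\partial_t\log q_t)=\|\partial_tq_t\|_{q_t}^2,\qquad \mathcal V(\pi)=\int_0^1\mathcal I_\pi(t)\,dt,\qquad \mathcal V^\star=\inf_\pi\mathcal V(\pi).$$

The quantity $\mathcal V$ governs the asymptotic error of annealed estimators of a normalizing constant (Gelman & Meng, 1998; Chehab et al., 2023). It is also the difference between the ideal and the tractable time score matching losses (Chen et al., 2026).

**Assumption P (Product data).** The dequantified laws are $q_i'=p_i^{\otimes d}$ with $p_i=\mu_i*\phi_\varepsilon$, where $\mu_0\ne\mu_1$ are probability measures on $[-R,R]$. We write $m_i$ and $s_i^2$ for the mean and variance of $p_i$. We write $k$ for the order of the first moment in which $\mu_0$ and $\mu_1$ differ, which is the same for $p_0$ and $p_1$.

The constants $c,C>0$ may depend on $\mu_0,\mu_1,\varepsilon,\gamma$, but never on $d$ or $t$.

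## 3. Method

### 3.1 The Cost of Optimal Transport Rearrangement

Rearranging the endpoints by optimal transport cannot remove the linear dependence on $d$, whether it is applied to the population or to minibatches of fixed size.

**Proposition 1.** *Suppose Assumption P holds.*

*(a) The independent, optimal transport and entropic optimal transport couplings all have $\mathcal V\ge d\,\|p_1-p_0\|_{L^1}^2$.*

*(b) Any coupling obtained by rearranging two independent minibatches of size $N$ has $\mathcal V\ge cd/\log(8N)$, with $c$ independent of $N$.*

See Appendix A.2 for the proof.

### 3.2 A Lower Bound for Every Coupling

Given the endpoints, the expected value of a polynomial of $X_t$ is a polynomial in $t$ of no larger degree. A small path variance forces this polynomial to be very flat at both ends. It then has too few free coefficients to connect the two endpoint values cheaply.

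**Theorem 2 (Polynomial Lower Bound).** *Let $\pi$ couple any two laws on $\mathbb R^d$ with finite moments, and let $F$ be a polynomial of degree at most $k$. Suppose that $\mathrm{Var}\,F(X_0)$, $\mathrm{Var}\,F(X_1)$ and $\sup_t\mathbb E\,\mathrm{Var}(F(X_t)\mid X_0,X_1)$ are at most $s^2$. Then*

$$1+\mathcal V(\pi)\ge c_k\left(\frac{|\mathbb EF(X_1)-\mathbb EF(X_0)|}{s}\right)^{2/k},$$

*where $c_k>0$ depends only on $k$.*

**Corollary 3.** *Suppose Assumption P holds.*

*(a) $\mathcal V^\star\ge c\,d^{1/k}$.*

*(b) If $\gamma^2>4\varepsilon$, there are $n\in\mathbb N$ and $c>0$, depending only on $R,\varepsilon,\gamma$, such that $1+\mathcal V^\star\ge c\,d^{1/(2n)}$.*

Both results are proved in Appendix A.3.

### 3.3 Randomized Couplings

Draw a hidden parameter $\theta$, and then draw the endpoints from a coupling $\pi_\theta$. If a small step in $t$ can be imitated by a small step in $\theta$, an observer of $X_t$ can hardly detect it. The parameter is shared by all coordinates, so its cost is paid only once.

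Let $\theta$ range over a box with center $\theta^0$ and half-widths $\delta_l$. Give it the density

$$\omega(\theta)\propto\prod_l\big(1-(\theta_l-\theta_l^0)^2/\delta_l^2\big)^2 .$$

**Lemma 4 (Hidden Parameter).** *Let $\pi=\int\pi_\theta\,\omega(\theta)d\theta$, where the couplings $\pi_\theta$ have bridge densities $q_{t,\theta}$ depending smoothly on $\theta$. For each $t\in(0,1)$ and each $C^1$ vector field $a(\theta)$,*

$$\mathcal I_\pi(t)\le\mathbb E_\theta\big\|\partial_tq_{t,\theta}-a\cdot\nabla_\theta q_{t,\theta}\big\|_{q_{t,\theta}}^2+C\sup_\theta\Big[\sum_l\frac{a_l^2}{\delta_l^2}+(\operatorname{div}a)^2\Big]. \tag{2}$$

*Here $C$ depends only on the number of parameters. If $q_{t,\theta}=p_{t,\theta}^{\otimes d}$, the first term equals $d$ times the same expression for $p_{t,\theta}$.*

See Appendix A.4. We call $\partial_tq_{t,\theta}-a\cdot\nabla_\theta q_{t,\theta}$ the *residual*.

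The mean of $X_t$ is the same for every coupling, so its motion cannot be imitated. To first order in $d$, this is the only obstruction.

**Theorem 5 (Exact Linear Term).** *Under Assumption P,*

$$\lim_{d\to\infty}\frac{\mathcal V^\star}{d}=c_\star:=\frac{(m_1-m_0)^2}{s_0s_1}\cdot\frac{\alpha}{\sinh\alpha},\qquad\text{where }\alpha>0\text{ and }\cosh\alpha=1+\frac{\gamma^2}{2s_0s_1}.$$

The limit depends on the data only through their means and variances. When it vanishes, the variance drops by a power of $d$.

**Theorem 6 (Equal Means).** *Under Assumption P with $m_0=m_1$, there is a coupling with*

$$\mathcal I_\pi(t)\le C\min\{d,\ \sqrt d+b^{-2}\}\quad\text{for all }t\in(0,1).$$

*Hence $\mathcal V^\star\le C\sqrt d$. If moreover $s_0\ne s_1$, then $\mathcal V^\star=\Theta(\sqrt d)$.*

**Theorem 7 (Every Exponent Occurs).** *Let $\gamma^2<4\varepsilon$ and $k\ge2$. Let $\nu$ be a finite signed measure whose moments of orders $0,\dots,k-1$ vanish and whose $k$-th moment does not. Suppose its support lies in the interior of the convex hull of the support of $\mu_0$. Then there is $\eta_0>0$, independent of $d$, such that*

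$$\mathcal V^\star=\Theta(d^{1/k})$$

*whenever Assumption P holds with $\mu_1=\mu_0+\eta\nu$ and $0<\eta\le\eta_0$.*

The three theorems are proved in Appendices A.5–A.7.

### 3.4 Dependent Coordinates

The gain does not require product structure.

**Theorem 8.** *Suppose the two data laws on $\mathbb R^d$ have the same mean. In this theorem, constants depend only on $K,\varepsilon,\gamma$.*

*(a) If $q_0',q_1'$ are Gaussian with covariances $K^{-1}\mathrm{Id}\preceq\Sigma_i\preceq K\,\mathrm{Id}$, then*

$$c\|\Sigma_1-\Sigma_0\|_F-1\le\mathcal V^\star\le C\sqrt d.$$

*(b) If the data densities are $e^{-V_i}$ with $V_i(x)-|x|^2/(2K)$ convex, then $\mathcal V^\star\le Cd^{2/3}$.*

See Appendix A.8.

## 4. Examples

**Mutual Information Estimation.** The benchmark of Chen et al. (2025, Appendix C.3) compares a standard Gaussian with a Gaussian made of identical correlated $2\times2$ blocks. DSBI factorizes over the blocks, so the proof of Proposition 1(a) gives $\mathcal V\ge cd$. Since $\|\Sigma_1-\Sigma_0\|_F$ has order $\sqrt d$, Theorem 8(a) gives $\mathcal V^\star=\Theta(\sqrt d)$.

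A coupling of optimal order is easy to sample. Draw two small numbers $\theta_1,\theta_2$, and then draw jointly Gaussian endpoints with cross-covariance

$$\tfrac12\big[\theta_1(\Sigma_1-\Sigma_0)+\theta_2(\gamma^2\mathrm{Id}-\Sigma_0-\Sigma_1)\big]. \tag{3}$$

**Discrete Data.** Let $\mu_0$ be uniform on $k+3$ equally spaced points of $[-R,R]$. Let $\nu$ give mass $(-1)^l\binom kl$ to the $l$-th of the $k+1$ inner points, for $l=0,\dots,k$. Theorem 7 applies to this pair.

So for fixed $R$, every exponent $1/k$ occurs when $\gamma^2<4\varepsilon$. By Corollary 3(b), the exponents are bounded away from zero when $\gamma^2>4\varepsilon$.

## 5. Related Works

**Choosing the Path.** Gelman & Meng (1998) posed the minimization of $\mathcal V$ over paths and showed that widening the intermediate distributions helps. Over unrestricted paths, the minimum is bounded by an absolute constant. Chehab et al. (2023) approach it with reparameterized mixtures of the two densities. Theorem 2 shows that no coupling lets the bridge (1) do the same under Assumption P.

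Closest in spirit is the work of Rolandi et al. (2023). They obtain sublinear thermodynamic dissipation between product states by switching on interactions at intermediate times. They control the Hamiltonian at every time, whereas we choose only one joint law for the endpoints.

**Choosing the Coupling.** Stochastic interpolants allow arbitrary couplings (Albergo et al., 2023), and minibatch optimal transport is the usual choice (Pooladian et al., 2023; Tong et al., 2024). Chen et al. (2026) optimize the schedule using a closed form for the path variance. That formula is again the variance conditioned on the endpoints, so it cannot detect the cancellation used here. We know of no earlier result on the order of $\mathcal V^\star$.

**Tools.** Lemma 4 uses the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Theorem 5 uses the efficient score of semiparametric statistics (Bickel et al., 1993). The signal-to-noise ratio in Theorem 2 is that of low-degree tests (Kunisky et al., 2019). The map in Theorem 8(b) is a variant of the flow map of Kim & Milman (2012).

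## 6. Conclusions

For i.i.d. bounded coordinates, the best coupling has path variance linear in $d$ exactly when the means differ. Otherwise it improves on the Schrödinger bridge by a factor of order at least $\sqrt d$. The first unmatched moment limits any further gain.

Our constructions use knowledge of the marginals, and the constants may be large for small $\varepsilon$. We do not claim that a smaller path variance by itself makes a network easier to train. The exact exponent for general pairs with $k\ge3$ remains open. So does the gap between $\sqrt d$ and $d^{2/3}$ for strongly log-concave data.

## A. Proofs

### A.1 Preliminaries

For $0<t<1$, the density $q_t$ is a positive Gaussian mixture and can be differentiated under the expectation. Cauchy–Schwarz gives $\|\partial_tq_t\|_{L^1}\le\sqrt{\mathcal I_\pi(t)}$, so

$$\mathrm{TV}(q_s,q_t)\le\tfrac12\int_s^t\sqrt{\mathcal I_\pi}. \tag{4}$$

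By weak lower semicontinuity, (4) extends to the endpoints $q_0'$ and $q_1'$. In particular, $\mathcal V(\pi)\ge\|q_1'-q_0'\|_{L^1}^2$.

**Lemma A.1.** *Let $f:[0,1]\to\mathbb R$ be continuous and let $r>0$. If a statistic $F$ satisfies $\mathbb P(|F(X_t)-f(t)|\le r)\ge3/4$ for all $t$, then $|f(1)-f(0)|\le3r(1+\sqrt{\mathcal V(\pi)})$.*

*Proof.* Let $n=\lfloor|f(1)-f(0)|/(3r)\rfloor$. Choose times $t_0<\dots<t_n$ at which consecutive values of $f$ differ by $3r$. Consecutive laws $q_{t_l}$ are then at total variation distance at least $1/2$. Summing (4) gives $n\le\sqrt{\mathcal V(\pi)}$. ∎

**Lemma A.2.** *Let $X=W+\sqrt\tau Z$ have density $q$, where $Z$ is standard Gaussian and independent of $(W,u,v,M)$. If*

$$\int fe=\mathbb E\big[uf(X)+v\cdot\nabla f(X)+\operatorname{tr}(M\nabla^2f(X))\big]$$

*for all test functions $f$, then $\|e\|_q^2\le\mathbb E\big[u^2+|v|^2/\tau+2\|M\|_F^2/\tau^2\big]$.*

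*Proof.* By Gaussian integration by parts, $(e/q)(X)$ is the conditional expectation, given $X$, of

$$u+v\cdot Z/\sqrt\tau+\operatorname{tr}(M(ZZ^\top-\mathrm{Id}))/\tau.$$

The three terms are orthogonal. Apply Jensen's inequality. ∎

Suppose $X_t$ has the law of $(1-t)Y_0+tY_1+\sqrt{\tau_t}Z$, with $\tau_t\ge c$, $|\dot\tau_t|\le C$ and $\mathbb E|Y_1-Y_0|^2\le Cd$. Taking $v=Y_1-Y_0$ and $M=\frac12\dot\tau_t\,\mathrm{Id}$ recovers the bound of Chen et al. (2025, Corollary 3.8):

$$\mathcal I(t)\le Cd. \tag{5}$$

For $D>0$ and integers $j\ge1$, splitting the integral at $b=D^{-1/(2j)}$ gives

$$\int_0^1\min\{Db^{2j-2},\,b^{-2}\}\,dt\le12\,D^{1/(2j)}. \tag{6}$$

Call a signed measure $\psi(dx,dy)$ *null* if both its marginals vanish. Adding a null measure to a coupling gives a coupling whenever the sum is nonnegative. For a variance $\tau$ specified in each proof, put

$$\mathcal P\psi(z)=\int\phi_\tau\big(z-(1-t)x-ty\big)\,\psi(dx,dy).$$

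Integration by parts gives

$$\mathcal P\partial_x=(1-t)\,\partial_z\mathcal P,\qquad\mathcal P\partial_y=t\,\partial_z\mathcal P. \tag{7}$$

### A.2 Proof of Proposition 1

(a) All three couplings are products of identical one-dimensional couplings. For the entropic coupling, replacing $\pi$ by the product of its coordinate-pair marginals preserves the transport cost and does not decrease the entropy, and the minimizer is unique. For the unregularized coupling, the coordinatewise monotone map is the gradient of a convex function. Since $\mathcal I$ is additive over independent coordinates, the claim follows from (4) in dimension one.

(b) A rearrangement selects each of the $N^2$ pairs with probability at most $1/N$. Hence $\pi\le N\,q_0'\otimes q_1'$, and $q_t$ is at most $N$ times the bridge density of the independent coupling.

Let $F$ be the fraction of coordinates lying in $\{p_1>p_0\}$, and let $f(t)$ be its mean under the independent coupling. Then $f$ is continuous and $f(1)-f(0)=\mathrm{TV}(p_0,p_1)$. Take $r=\sqrt{\log(8N)/(2d)}$. By Hoeffding's inequality, $|F(X_t)-f(t)|>r$ has probability at most $1/(4N)$ under the independent coupling, and so at most $1/4$ under $\pi$. Now apply Lemma A.1 and $\mathcal V(\pi)\ge\|p_1-p_0\|_{L^1}^2$. ∎

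### A.3 Proof of Theorem 2 and Corollary 3

Normalize $s=1$. Put $M=1+\mathcal V(\pi)$, which we may assume finite. Let $f_i=\mathbb EF(X_i)$ and $j=\lfloor k/2\rfloor$. The random function

$$P(t)=\mathbb E[F(X_t)\mid X_0,X_1]=\sum_{l\ge0}\frac{(\gamma^2b/2)^l}{l!}(\Delta^lF)\big((1-t)X_0+tX_1\big)$$

is a polynomial in $t$ of degree at most $k$.

**(1) Flatness at the endpoints.** Let $\kappa=1/(100(k+1))$, $L=\kappa^{-1/2}$ and $h=\kappa^2/M$. For $t\le h$, (4) gives $\mathrm{TV}(q_0',q_t)\le\kappa$. Chebyshev's inequality then gives

$$\mathbb P(|F(X_t)-f_0|>L)\le2\kappa,\qquad\mathbb P(|F(X_t)-P(t)|>L)\le\kappa.$$

The second bound holds for every $t\in[0,1]$. Thus $|P(t)-f_0|\le2L$ with probability at least $1-3\kappa$.

Apply this at $t=0,h/k,\dots,h$, and apply its mirror image near $t=1$. All $2(k+1)$ bounds hold on an event $\Omega$ of probability at least $0.94$. On $\Omega$, Lagrange interpolation gives

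$$|(P-f_0)^{(l)}(0)|+|(P-f_1)^{(l)}(1)|\le C_kM^l,\qquad0\le l\le k.$$

Define

$$P_\star(t)=f_0+(f_1-f_0)\frac{\int_0^tb^j}{\int_0^1b^j}.$$

Its derivatives of orders $1,\dots,j$ vanish at both ends. A polynomial of degree at most $2j+1$ is determined by its derivatives of orders $0,\dots,j$ at $0$ and $1$. Since $k\le2j+1$,

$$\text{on }\Omega,\text{ every coefficient of }P-P_\star\text{ is at most }C_kM^j\text{ in absolute value.} \tag{8}$$

**(2) Even degree.** Let $k=2j$. The coefficient of $t^{2j+1}$ is zero in $P$. In $P_\star$ it is a fixed nonzero multiple of $f_1-f_0$. So (8) gives $|f_1-f_0|\le C_kM^{k/2}$.

**(3) Odd degree.** Let $k=2j+1$. By (8), for each $t$ we have $|F(X_t)-P_\star(t)|\le C_kM^j$ with probability at least $3/4$. Lemma A.1 gives $|f_1-f_0|\le C_kM^{j+1/2}=C_kM^{k/2}$. This proves Theorem 2.

**(4) The corollary.** For (a), take $F(x)=d^{-1/2}\sum_lx_l^k$. The coordinates of $X_t$ are independent given the endpoints, and their moments are bounded uniformly over couplings. So $s\le C$, while $|f_1-f_0|\ge c\sqrt d$. The additive $1$ is removed using $\mathcal V\ge\|p_1-p_0\|_{L^1}^2$.

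For (b), let $\zeta\sim\mathcal N(0,1)$ and choose $n$ with $(\gamma/2-\sqrt\varepsilon)\|\zeta\|_{L^{2n}}>R$. Take $F(x)=d^{-1/2}\sum_lx_l^{2n}$. Steps (1) and (2) give $|P(1/2)-f_0|\le CM^n$ on $\Omega$. On the other hand, Minkowski's inequality and the bound $\mathbb E(x+\gamma\zeta/2)^{2n}\ge\mathbb E(\gamma\zeta/2)^{2n}$ give

$$f_0\le\sqrt d\,\big(R+\sqrt\varepsilon\|\zeta\|_{L^{2n}}\big)^{2n},\qquad P(1/2)\ge\sqrt d\,\big(\gamma\|\zeta\|_{L^{2n}}/2\big)^{2n}.$$

Hence $M^n\ge c\sqrt d$. ∎

### A.4 Proof of Lemma 4

Let $e_\theta$ be the residual. The density $\omega$ vanishes on the boundary of the box, so

$$\partial_tq_t=\int\big[\omega\,e_\theta-\operatorname{div}(\omega a)\,q_{t,\theta}\big]\,d\theta.$$

The time score is therefore the conditional expectation, given $X_t$, of

$$\frac{e_\theta}{q_{t,\theta}}(X_t)-\big(\operatorname{div}a+a\cdot\nabla\log\omega\big)(\theta).$$

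The first term is centered given $\theta$, so the two terms are orthogonal. Jensen's inequality and $\mathbb E(\partial_l\log\omega)^2=10/\delta_l^2$ give (2). In the product case, the first term is a sum of $d$ conditionally independent centered variables. ∎

### A.5 Proof of Theorem 5

Put $\Lambda_t=((1-t)s_0+ts_1)^2+\gamma^2b$. The substitution $u=ts_1/((1-t)s_0)$ gives

$$\int_0^1\frac{dt}{\Lambda_t}=\frac1{s_0s_1}\int_0^\infty\frac{du}{1+2u\cosh\alpha+u^2}=\frac{\alpha}{s_0s_1\sinh\alpha}.$$

**(1) Lower bound.** Under any coupling, the sum of the coordinates of $X_t$ has variance at most $d\Lambda_t$. Its mean has time derivative $d(m_1-m_0)$. The Cramér–Rao inequality gives $\mathcal I_\pi(t)\ge d(m_1-m_0)^2/\Lambda_t$.

**(2) A base coupling on blocks.** Fix a block size $n$, $w\in(0,\varepsilon)$ and $\eta\in(0,1)$. Let $r_i=(\mu_i*\phi_{\varepsilon-w})^{\otimes n}$. Couple $r_0$ and $r_1$ by matching their coordinate sums monotonically and drawing the two vectors independently given the sums. Let $\varrho$ be the mixture of this coupling, with weight $1-\eta$, and $r_0\otimes r_1$, with weight $\eta$.

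Add independent $\mathcal N(0,w\,\mathrm{Id})$ noise to each endpoint. The resulting bridge density is $p_t=\mathcal P\varrho$, with $\tau=w((1-t)^2+t^2)+\gamma^2b\ge w/2$.

By permutation symmetry, the all-ones vector is an eigenvector of the covariance of $p_t$. Its eigenvalue is

$$\lambda_t=(1-t)^2s_0^2+t^2s_1^2+\gamma^2b+2b(1-\eta)\,c_n\sqrt{(s_0^2-w)(s_1^2-w)},$$

where $c_n$ is the correlation of the matched sums. Both standardized sums converge to $\mathcal N(0,1)$ in quadratic Wasserstein distance, so $c_n\to1$.

**(3) Only affine directions survive.** Enumerate as $\psi_1,\psi_2,\dots$ the functions $\partial_{x_i}\partial_{y_j}G$, where $G$ runs over the rational translates and dilates of one smooth bump on $\mathbb R^{2n}$. Each $\psi_l$ is null and satisfies $|\psi_l|\le C_l\varrho$.

Fix $t\in(0,1)$. Suppose $h\in L^2(p_t)$ is orthogonal to every $\mathcal P\psi_l/p_t$. The independent part of $\varrho$ gives $p_t\ge c\,\phi_{\tau'}$ for some $\tau'>\tau$. Hence $\tilde h=h*\phi_\tau$ is finite and smooth, and

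$$0=\int h\,\mathcal P\psi_l=b\iint(\partial_i\partial_j\tilde h)\big((1-t)x+ty\big)\,G(x,y)\,dx\,dy.$$

So $\tilde h$ is an affine function $\ell$, and $(h-\ell)*\phi_\tau=0$. This says that the Laplace transform of $(h-\ell)\phi_\tau$ vanishes, so $h=\ell$.

Let $e_L(t)$ be the squared distance in $L^2(p_t)$ from $\partial_t\log p_t$ to the span of $\mathcal P\psi_l/p_t$, $l\le L$. As $L\to\infty$, it decreases to at most the squared norm of the projection of $\partial_t\log p_t$ onto affine functions. That squared norm is $n(m_1-m_0)^2/\lambda_t$. Also, $e_L(t)$ is bounded uniformly in $t$ and $L$ by (5).

**(4) Randomization.** Fix $L$ and put $D=\lfloor d/n\rfloor$. On each of the $D$ blocks, replace $\varrho$ by

$$\varrho_\theta=\varrho+\sum_{l\le L}\theta_l\psi_l,\qquad|\theta_l|\le D^{-1/4},$$

with the same $\theta$ in every block. Then $d\varrho_\theta/d\varrho\to1$ uniformly, so $\varrho_\theta$ is a coupling for large $D$. Couple the leftover coordinates independently, at a cost bounded in $d$.

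Apply (2) with $a$ the constant vector attaining $e_L(t)$. The norms $\|\partial_t\mathcal P\psi_l\|_{p_t}$ are finite by Lemma A.2, and the second term of (2) is $O(\sqrt D)$. Hence $\limsup_D\mathcal I_\pi(t)/D\le e_L(t)$.

By (5), $\mathcal I_\pi(t)/D$ is uniformly bounded. The reverse Fatou lemma, followed by $L\to\infty$, gives

$$\limsup_{d\to\infty}\frac{\mathcal V^\star}d\le(m_1-m_0)^2\int_0^1\frac{dt}{\lambda_t}.$$

Finally let $n\to\infty$ and $w,\eta\to0$. Then $\lambda_t\to\Lambda_t$ uniformly. ∎

### A.6 Proof of Theorem 6

Translate so that the common mean is zero. Let $w=\varepsilon/2$, $r_i=\mu_i*\phi_w$ and $\varrho=r_0\otimes r_1$.

We couple $r_0$ and $r_1$, and then add to the two endpoints an independent Gaussian pair with variances $w$ and covariance $\rho\in[-w/2,w/2]$. The total noise variance is

$$\tau=w\big((1-t)^2+t^2\big)+(2\rho+\gamma^2)b\ge w/4. \tag{9}$$

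Put $B=x-y+w(\partial_x-\partial_y)$ and $\beta=\frac12\partial_t\tau-w(1-2t)$. The heat equation and (7) give

$$\partial_t\mathcal P\psi=\partial_z\mathcal PB\psi+\beta\,\partial_z^2\mathcal P\psi,\qquad\partial_\rho\mathcal P\psi=b\,\partial_z^2\mathcal P\psi. \tag{10}$$

**(1) Three bounded perturbations.** Let $g=\phi_{w/2}$ and

$$\nu_i(x)=(x+w\partial_x)r_i(x)=\int u\,\phi_w(x-u)\,\mu_i(du).$$

Both $\nu_i$ and $g'$ integrate to zero and are bounded in absolute value by $Cr_i$. Set

$$\psi_0=\varrho,\qquad\psi_1=\nu_0\otimes g',\qquad\psi_2=g'\otimes\nu_1,\qquad\psi_3=g'\otimes g'.$$

The last three are null and bounded in absolute value by $C\varrho$.

The marginals of $B\psi_0$ are $\nu_0$ and $-\nu_1$. If $f$ and $\tilde f$ integrate to zero, the marginals of $B(f\otimes\tilde f)$ are $-f\int y\tilde f$ and $\tilde f\int xf$. So for $l=0,\dots,3$, the marginals $f_l,\tilde f_l$ of $B\psi_l$ satisfy

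$$f_l\in\operatorname{span}(\nu_0,g'),\qquad\tilde f_l\in\operatorname{span}(\nu_1,g').$$

The function $B\psi_l-f_l\otimes g-g\otimes\tilde f_l$ is null. Applying $\partial_x+\partial_y$ to it gives a null function $\xi_l$. By (7),

$$\partial_z\mathcal PB\psi_l=\frac{\mathcal P(f_l\otimes g')}t+\frac{\mathcal P(g'\otimes\tilde f_l)}{1-t}+\mathcal P\xi_l=\sum_{m=1}^3A_{ml}(t)\,\mathcal P\psi_m+\mathcal P\xi_l, \tag{11}$$

with $|A_{ml}(t)|\le C/b$. The function $\xi_l$ does not depend on $t$, so it can be imitated at a cost that stays bounded near the endpoints.

**(2) Four small perturbations.** Since $\mu_0,\mu_1$ have compact support, $u_l=\xi_l/\varrho$ grows at most polynomially. In particular it lies in $L^4(\varrho)$.

Let $\delta=d^{-1/4}$ and $L=1/(64\delta)$. Let $\bar u_l$ be the image of $u_l\mathbf 1_{\{|u_l|\le L\}}$ under the map

$$u\mapsto u-\mathbb E_\varrho[u\mid x]-\mathbb E_\varrho[u\mid y]+\mathbb E_\varrho u.$$

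This map is an orthogonal projection in $L^2(\varrho)$, and it fixes $u_l$. Hence $\bar\xi_l=\bar u_l\varrho$ is null, and

$$|\bar u_l|\le4L,\qquad\|\bar u_l\|_{L^4(\varrho)}\le C,\qquad\|u_l-\bar u_l\|_{L^2(\varrho)}\le\|u_l\|_{L^4(\varrho)}^2/L\le C\delta. \tag{12}$$

**(3) The coupling.** With $\alpha_0=1$, set

$$\varrho_\theta=\sum_{l=0}^3\big(\alpha_l\psi_l+\vartheta_l\bar\xi_l\big),\qquad\theta=(\rho,\alpha_1,\alpha_2,\alpha_3,\vartheta_0,\dots,\vartheta_3).$$

Let $|\vartheta_l|\le\delta$, and let $|\alpha_1|,|\alpha_2|,|\alpha_3|$ be at most a small constant. Then $\varrho/2\le\varrho_\theta\le2\varrho$. Use $\varrho_\theta$ in every coordinate, with the same $\theta$.

In (2), choose

$$a_\rho=\beta/b,\qquad a_{\alpha_m}=\sum_lA_{ml}\alpha_l,\qquad a_{\vartheta_l}=\alpha_l.$$

The second term of (2) is at most $C(b^{-2}+\delta^{-2})$. By (10) and (11), the one-coordinate residual is

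$$\sum_l\alpha_l\,\mathcal P(\xi_l-\bar\xi_l)+\sum_l\vartheta_l\Big[\partial_z\mathcal P\big((x-y)\bar\xi_l\big)+w(1-2t)\,\partial_z^2\mathcal P\bar\xi_l\Big].$$

By Lemma A.2, (12) and Hölder's inequality, its norm $\|\cdot\|_{\mathcal P\varrho}$ is at most $C\delta$. The same holds for $\|\cdot\|_{\mathcal P\varrho_\theta}$, because $\varrho_\theta\ge\varrho/2$. Therefore

$$\mathcal I_\pi(t)\le C(d\delta^2+\delta^{-2}+b^{-2})\le C(\sqrt d+b^{-2}).$$

Taking $a=0$ and using (5) gives $\mathcal I_\pi(t)\le Cd$. Now (6) with $j=1$ yields $\mathcal V(\pi)\le C\sqrt d$. The lower bound for $s_0\ne s_1$ is Corollary 3(a). ∎

Adding the dequantization noise a second time only increases (9) by $\varepsilon((1-t)^2+t^2)$. This proof then applies unchanged. So does Proposition 1(a), with $p_i*\phi_\varepsilon$ in place of $p_i$.

### A.7 Proof of Theorem 7

The lower bound is Corollary 3(a). For the upper bound, let $j=\lfloor k/2\rfloor\ge1$ and $w=\varepsilon-\gamma^2/4>0$. Use $\mathcal P$ with $\tau=\gamma^2b$. At $t=0$ and $t=1$ it returns the two marginals.

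**(1) A stationary lift.** Write $\bar x=(x+y)/2$ and $v=y-x$. For a function $f$ on $\mathbb R$, put $\mathcal Lf(x,y)=f(\bar x)\phi_{\gamma^2}(v)$. We have

$$(1-t)x+ty=\bar x+(t-\tfrac12)v,\qquad(t-\tfrac12)^2+b=\tfrac14.$$

Hence $\mathcal P\mathcal Lf=f*\phi_{\gamma^2/4}$ for every $t$. By (7), for a homogeneous polynomial $Q$ of degree $n$,

$$\mathcal P\,Q(\partial_x,\partial_y)\mathcal Lf=Q(1-t,t)\,f^{(n)}*\phi_{\gamma^2/4}. \tag{13}$$

**(2) The coupling.** Define

$$H(x)=\frac1{(k-1)!}\int(x-u)_+^{k-1}\,\nu(du).$$

Then $H^{(k)}=\nu$. By the moment conditions, $H$ is bounded and supported in the convex hull of the support of $\nu$. Put

$$r=\mu_0*\phi_w,\qquad h=H*\phi_w,\qquad g=|H|*\phi_w.$$

Compact support gives $|h^{(l)}(x)|+|g^{(l)}(x)|\le C_l(1+|x|)^lg(x)$. The measure $\mu_0$ has mass strictly beyond both ends of the support of $H$, so $g(x)\le Ce^{-c|x|}r(x)$.

For $|\theta_1|\le\delta\le1$ and $\theta_2\in[1,2]$, let

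$$u_\theta(t)=\frac{\int_0^tb^{k-j-1}}{\int_0^1b^{k-j-1}}+\theta_1b^j.$$

This polynomial has degree at most $k$, with $u_\theta(0)=0$ and $u_\theta(1)=1$. Let $Q_\theta$ be homogeneous of degree $k$ with $Q_\theta(1-t,t)=u_\theta(t)$. Set

$$\varrho_\theta=\mathcal Lr+\eta\Big[Q_\theta(\partial_x,\partial_y)\mathcal Lh+\theta_2(-\partial_x\partial_y)^{j+1}\mathcal Lg\Big].$$

The last term ensures positivity. Indeed, $-\partial_x\partial_y=\partial_v^2-\frac14\partial_{\bar x}^2$ and $k\le2j+1$. So the bracket divided by $\mathcal Lg$ is at least

$$(v/\gamma^2)^{2j+2}-C\sum_{l=0}^{2j+1}|v|^l(1+|\bar x|)^{2j+2-l}\ \ge\ -C'(1+|\bar x|)^{2j+2},$$

by Young's inequality. Since $g/r$ decays exponentially, $\varrho_\theta\ge\frac12\mathcal Lr$ for $\eta\le\eta_0$, uniformly in $\theta$.

By (13),

$$p_{t,\theta}:=\mathcal P\varrho_\theta=p_0+u_\theta(t)(p_1-p_0)+\theta_2b^{j+1}\chi,\qquad\chi=(-1)^{j+1}\eta\,(|H|*\phi_\varepsilon)^{(2j+2)}.$$

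Thus $\varrho_\theta$ couples $p_0$ and $p_1$, and $p_{t,\theta}\ge p_0/2$. The support condition also gives $|p_1-p_0|+|\chi|\le Cp_0$.

**(3) The variance.** Use $\varrho_\theta$ in every coordinate, with the same $\theta$. For a constant $c_0$,

$$\partial_tp_{t,\theta}=c_0b^{k-j-1}(p_1-p_0)+j\theta_1b^{j-1}\dot b\,(p_1-p_0)+(j+1)\theta_2b^j\dot b\,\chi.$$

At each $t$, each of the three terms can be left in the residual or cancelled exactly. The cancelling choices are, respectively,

$$a_1=c_0b^{k-2j-1},\qquad a_1=j\theta_1\dot b/b,\qquad a_2=(j+1)\theta_2\dot b/b.$$

Add together the choices for the terms being cancelled. Taking the cheaper option for each term in (2) gives

$$\mathcal I_\pi(t)\le C\Big[\min\{db^{2(k-j-1)},\,\delta^{-2}b^{2(k-2j-1)}\}+\min\{d\delta^2b^{2j-2},\,b^{-2}\}+\min\{db^{2j},\,b^{-2}\}\Big].$$

By (6), the last term integrates to $O(d^{1/(2j+2)})$, which is $O(d^{1/k})$.

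If $k=2j$, take $\delta=1$. The first two terms then integrate to $O(d^{1/k})$.

If $k=2j+1$, take $\delta^2=d^{-1/k}$. The first term is at most $\delta^{-2}=d^{1/k}$. The second integrates to $O((d\delta^2)^{1/(2j)})=O(d^{1/k})$. ∎

### A.8 Proof of Theorem 8

Translate so that the common mean is zero.

**(a)** Use the cross-covariance (3), with $|\theta_1|,|\theta_2|$ at most a small constant so that its operator norm is at most $1/(2K)$. Given $\theta$, the joint covariance is then at least $\mathrm{Id}/(2K)$. The bridge is Gaussian with covariance

$$\Sigma_{t,\theta}=\Sigma_0+(t+\theta_1b)(\Sigma_1-\Sigma_0)+(1+\theta_2)\,b\,(\gamma^2\mathrm{Id}-\Sigma_0-\Sigma_1)\succeq\mathrm{Id}/(4K).$$

The choice $a_1=(1+\theta_1\dot b)/b$ and $a_2=(1+\theta_2)\dot b/b$ makes the residual zero. So $\mathcal I_\pi(t)\le Cb^{-2}$. The choice $a=0$ gives

$$\mathcal I_\pi(t)\le\tfrac12\mathbb E_\theta\big\|\Sigma_{t,\theta}^{-1/2}\dot\Sigma_{t,\theta}\Sigma_{t,\theta}^{-1/2}\big\|_F^2\le Cd.$$

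The upper bound follows from (6).

For the lower bound, apply Theorem 2 to $F(x)=x^\top Ax$ with $A=\Sigma_1-\Sigma_0$. The gap in means is $\|A\|_F^2$, and $\mathrm{Var}\,F(X_i)\le2K^2\|A\|_F^2$. Under any coupling,

$$\mathbb E\,\mathrm{Var}(F(X_t)\mid X_0,X_1)=4\gamma^2b\,\mathbb E\big|A((1-t)X_0+tX_1)\big|^2+2\gamma^4b^2\|A\|_F^2\le C\|A\|_F^2.$$

So we may take $s=C\|A\|_F$.

**(b)** The idea is to correlate the dequantization noise of each endpoint with the data of the other.

Let $U$ have one of the two data laws, and let $N$ be an independent standard Gaussian. For $|\theta|\le1$, put $m_\theta(y)=\mathbb E[U\mid N+\theta U=y]$. By Brascamp & Lieb (1976), a density $e^{-V}$ with $V-|x|^2/(2K)$ convex has covariance at most $K\,\mathrm{Id}$. This applies to $U$ and to its conditional laws. Since $\nabla m_\theta$ is $\theta$ times the conditional covariance, $m_\theta$ is $K|\theta|$-Lipschitz. As $U$ is centered and independent of $N$,

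$$\mathbb E|m_\theta(N+\theta U)|^2=\mathbb E\langle m_\theta(N+\theta U)-m_\theta(N),U\rangle\le K^2\theta^2d.$$

The law of $N+\theta U$ solves the continuity equation with the Lipschitz velocity $m_\theta$. So the flow $\Phi_\theta$ of $m_\theta$, started at the identity, carries $\mathcal N(0,\mathrm{Id})$ to this law. Hence

$$G=\Phi_\theta^{-1}(N+\theta U)$$

is standard Gaussian for every $\theta$.

Let $J=\nabla\Phi_\theta^{-1}(N+\theta U)$. Grönwall's inequality gives $\|J-\mathrm{Id}\|_{\rm op}\le C\theta^2$. Differentiating $\Phi_\theta(G)=N+\theta U$ gives $\partial_\theta G=J\,(U-m_\theta(N+\theta U))$. Therefore

$$\mathbb E\big[|\partial_\theta G-U|^2+|G-N|^2+\|J-\mathrm{Id}\|_F^2\big]\le C\theta^2d. \tag{14}$$

Carry out this construction independently for both data laws, obtaining $(U_i,N_i,G_i,J_i)$ with parameters $|\theta_i|\le\delta\le1$. With $w=\varepsilon/2$, set

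$$X_0=U_0+\sqrt w\,G_1+N_0',\qquad X_1=U_1+\sqrt w\,G_0+N_1'.$$

Here $(N_0',N_1')$ is an independent Gaussian pair with covariances $w\,\mathrm{Id}$ and cross-covariance $\rho\,\mathrm{Id}$, where $|\rho|\le w/2$. Since $G_{1-i}$ is independent of $U_i$, this couples $q_0'$ and $q_1'$.

Take $\tau$ and $\beta$ as in Appendix A.6, and choose

$$a_{\theta_0}=-\frac1{t\sqrt w},\qquad a_{\theta_1}=\frac1{(1-t)\sqrt w},\qquad a_\rho=\frac\beta b.$$

For a test function $f$, Gaussian integration by parts gives

$$\sqrt w\,\mathbb E[(N_0-N_1)\cdot\nabla f(X_t)]=w\,\mathbb E\operatorname{tr}\big((tJ_0-(1-t)J_1)\nabla^2f(X_t)\big).$$

The residual therefore has the form in Lemma A.2, with $u=0$ and

$$v=(U_1-\partial_\theta G_1)-(U_0-\partial_\theta G_0)+\sqrt w\,\big[(G_0-N_0)-(G_1-N_1)\big],$$

$$M=wt\,(J_0-\mathrm{Id})-w(1-t)(J_1-\mathrm{Id}).$$

By (14) and (2), $\mathcal I_\pi(t)\le C(d\delta^2+\delta^{-2}b^{-2})$. Taking $a=0$ and using (5) gives $\mathcal I_\pi(t)\le Cd$. Then (6) yields $\mathcal V(\pi)\le C(d\delta^2+\sqrt d/\delta)$. The choice $\delta=d^{-1/6}$ completes the proof. ∎
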